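\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[The OT test of convex order for many marginals]{Sharp stability of the optimal transport test of convex order for many marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $C(\mu,\rho)$ be the maximum of $\int\langle x,y\rangle\,d\pi$ over the couplings $\pi$ of two probability measures on $\R^d$. Suppose that $C(\mu,\rho)\le C(\nu,\rho)+\epsilon$ for all $\rho$ supported in the unit ball. By a theorem of Wiesel and Zhang and weak transport duality, $\mu$ and $\nu$ can then be put in convex order by a perturbation of size $\epsilon$ in the Wasserstein distance $\W_1$. We determine how far this extends to sequences $\mu_0,\dots,\mu_n$ in which every pair $(\mu_s,\mu_t)$, $s<t$, passes the test. For $\epsilon\le1$, $p$-th moments at most one and $1/p+1/q=1$, the worst-case $\W_1$-distance to a sequence increasing in convex order is, up to universal constants,
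\begin{align*}
\min\{n\epsilon,(q\epsilon)^{1/2},1\}\ \text{ if }d=1,\qquad \min\{n\epsilon,(q\epsilon)^{1/3},1\}\ \text{ if }d\ge2.
\end{align*}
In the weaker metric defined by the test itself, the distance is $O(\epsilon)$ on the line. For long sequences in the unit ball we show that its worst case is at least of order $\epsilon^{1/2}$ in the plane, and exactly of order $\epsilon^{1/3}$ once $d\ge\epsilon^{-2/3}$. We apply the results to model-independent arbitrage under bid--ask spreads.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\bmu=(\mu_0,\dots,\mu_n)$, $n\ge1$, be a sequence of probability measures on $\R^d$ with finite first moments. We abbreviate $\mu(f):=\int f\,d\mu$ and write $\mu\preceq_c\nu$ if $\mu(f)\le\nu(f)$ for every convex $f:\R^d\to\R$. Following \cite{HPRY}, we call $\bmu$ a \emph{peacock} if
\begin{align*}
\mu_0\preceq_c\mu_1\preceq_c\dots\preceq_c\mu_n.
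\end{align*}
By Strassen's theorem \cite{Strassen}, peacocks are exactly the sequences of marginals of martingales. In mathematical finance they describe arbitrage-free option prices at $n+1$ maturities.

Convex order can be tested by optimal transport (OT). Let $\Pi(\mu,\rho)$ be the set of couplings, $\mathcal P^1(\R^d)$ the set of probability measures on the closed unit ball, and $\mathcal C^1(\R^d)$ the set of convex $1$-Lipschitz functions. Put
\begin{align*}
C(\mu,\rho):=\sup_{\pi\in\Pi(\mu,\rho)}\int\langle x,y\rangle\,d\pi,\qquad
D(\mu,\nu):=\sup_{\rho\in\mathcal P^1(\R^d)}\big(C(\mu,\rho)-C(\nu,\rho)\big).
\end{align*}
For all $\mu,\nu$ with finite first moments,
\begin{align}\label{eq:WZ}
D(\mu,\nu)=\sup_{f\in\mathcal C^1(\R^d)}(\mu-\nu)(f)=\min_{\eta\preceq_c\nu}\W_1(\mu,\eta).
\end{align}
The first equality is the main theorem of Wiesel and Zhang \cite[Theorem 1.1]{WZ}. It quantifies a criterion of Carlier \cite{Carlier}; see also \cite{AP}. The second is the Kantorovich--Rubinstein formula for weak transport \cite[Proposition 3.2]{GRST}, written as a projection as in \cite{ACJ}. Thus the amount by which a pair fails the OT test equals the cost of repairing it.

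A sequence is a peacock iff all its pairs pass the test. We ask whether the quantitative statement extends in the same way. Define the \emph{defect} of $\bmu$ as $\max_{s<t}D(\mu_s,\mu_t)$. We measure repairs either in $\W_1$ or in the metric given by the test itself,
\begin{align*}
\K(\mu,\nu):=\sup_{\rho\in\mathcal P^1(\R^d)}|C(\mu,\rho)-C(\nu,\rho)|\le\W_1(\mu,\nu).
\end{align*}
Taking infima over all peacocks $(\eta_t)$ on $\R^d$, set
\begin{align*}
\dist_\W(\bmu):=\inf\max_t\W_1(\mu_t,\eta_t),\qquad \dist_\K(\bmu):=\inf\max_t\K(\mu_t,\eta_t).
\end{align*}
Let $\|\mu\|_p$ be the $L^p(\mu)$-norm of $|x|$. We denote by $\omega_\W=\omega_\W(\epsilon,n,d,p)$ the supremum of $\dist_\W(\bmu)$ over all $\bmu$ with defect at most $\epsilon$ and $\max_t\|\mu_t\|_p\le1$, and define $\omega_\K$ likewise. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants, independent of $\epsilon,n,d,p$.

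\begin{theorem}\label{thm:W}
Let $\epsilon\in(0,1]$, $n\ge1$, $p\in[1,\infty]$ and $1/p+1/q=1$. Then
\begin{align*}
\omega_\W\asymp
\begin{cases}
\min\{n\epsilon,\ (q\epsilon)^{1/2},\ 1\}&\text{if }d=1,\\
\min\{n\epsilon,\ (q\epsilon)^{1/3},\ 1\}&\text{if }d\ge2.
\end{cases}
\end{align*}
\end{theorem}

So for $p>1$ the pairwise tests control the whole sequence, uniformly in its length and in the dimension. The optimal exponent is $1/2$ on the line and $1/3$ in every other dimension. For $p=1$, which is the setting of \eqref{eq:WZ}, we have $q=\infty$, and no bound that is uniform in $n$ tends to zero with $\epsilon$.

On the line the loss disappears if $\W_1$ is replaced by $\K$. Our second result shows that in higher dimensions it does not.

\begin{theorem}\label{thm:K}
Let $\epsilon\in(0,1]$, $n\ge1$ and $p\in[1,\infty]$.
\begin{enumerate}[(i)]
\item If $d=1$, then $\epsilon/2\le\omega_\K\le3\epsilon$.
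\item If $d\ge2$, then $\omega_\K\gtrsim\min\{n\epsilon,\ d^{1/4}\epsilon^{1/2},\ \epsilon^{1/3}\}$.
\end{enumerate}
In particular $\omega_\K\asymp\min\{n\epsilon,\epsilon^{1/3}\}$ if $p\ge2$ and $d\ge\max\{2,\epsilon^{-2/3}\}$.
\end{theorem}

The closest earlier work is by Gerhold and G\"ul\"um \cite{GG19}, who posed the problem of approximating a sequence of measures by a peacock. They work on the line and give existence criteria for the $\W_\infty$, stop-loss, L\'evy and Prokhorov distances. Theorem \ref{thm:K}(i) is a variant of their stop-loss result \cite[Section 6]{GG19}, and we include it only for comparison. Their $\W_\infty$ criterion involves all marginals at once. It led them to portfolios of calls over many maturities \cite{GG20}, of which the portfolios in Lemma \ref{lem:port} are relatives. Consistency of option prices under bid--ask spreads is also studied in \cite{Cousot,Lee,LNST}. In general dimension, \cite{ACJ,KKN} treat projections in convex order for two measures.

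Our results add to this in two ways. First, for $d\ge2$ the only earlier estimate that we know of is $\omega_\W\le n\epsilon$, which follows by iterating \eqref{eq:WZ}. We give a bound that depends on neither $n$ nor $d$. Second, we construct explicit finitely supported examples. They match the upper bounds for $\omega_\W$ in all four parameters, and they show that the linear bound for $\omega_\K$ holds only on the line.

Section \ref{sec:dis} explains the exponents and records some consequences. Theorems \ref{thm:W} and \ref{thm:K} are proved in Sections \ref{sec:W} and \ref{sec:K}. Section \ref{sec:arb} contains the application to arbitrage, and Section \ref{sec:rem} the postponed proofs.

\section{Discussion and consequences of the main results}\label{sec:dis}

For a single pair the two metrics give the same answer, and nothing is lost. This is a direct consequence of \eqref{eq:WZ}.

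\begin{proposition}\label{prop:two}
If $n=1$, then $\dist_\W(\bmu)=\dist_\K(\bmu)=D(\mu_0,\mu_1)/2$, and both infima are attained.
\end{proposition}

Here is an informal account of the exponents for long sequences with bounded support. A bounded martingale makes at most about $h^{-2}$ moves of size $h$. At resolution $h$ only that many marginals matter, and repairing them one after another costs $\epsilon h^{-2}$. Minimizing $h+\epsilon h^{-2}$ gives $\epsilon^{1/3}$. On the line the errors need not accumulate, because the laws with a given mean form a lattice under $\preceq_c$. This lattice property fails for $d\ge2$, see \cite{MS}.

Our example on the line alternates between the midpoint rule and the trapezoidal rule of mesh $h$. These measures are about $h$ apart in $\W_1$ and about $h^2$ apart in $\K$, which gives the exponent $1/2$. In the plane we put this sequence on a ray. On a second ray, at an angle of order $h$, we put a measure that spreads out at rate $h^2$. A fixed convex Lipschitz function then loses on the second ray what it gains on the first, up to an error $h\cdot h^2$. A slowly changing convex function can collect this error $h^{-2}$ times, which gives the exponent $1/3$.

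The exponent does not improve if one tests triples, or any fixed number of marginals:

\begin{corollary}\label{cor:tuples}
Let $j\ge2$ and $\epsilon\in(0,1]$. There is a finite sequence $\bmu$ supported in the unit disc with $\dist_\W(\bmu)\gtrsim(\epsilon/j)^{1/3}$, all of whose subsequences of length $j$ satisfy $\dist_\W\le\epsilon$.
\end{corollary}

With first moments only, the two notions of repair are far apart even on the line:

\begin{corollary}\label{cor:first}
For each $\epsilon\in(0,1]$ there is a finite sequence $\bmu$ on $\R$ with $\max_t\|\mu_t\|_1\le1$, $\dist_\K(\bmu)\le3\epsilon$ and $\dist_\W(\bmu)\gtrsim1$.
\end{corollary}

\begin{remark}
We do not determine $\omega_\K$ for long sequences in a fixed dimension $d\ge2$. For $p\ge2$ our results give $\epsilon^{1/2}\lesssim\sup_n\omega_\K\lesssim\epsilon^{1/3}$.
\end{remark}

\section{Proof of Theorem \ref{thm:W}}\label{sec:W}

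We first fix notation. For signed measures with finite first moments, $\sigma\preceq_c\sigma'$ means that $\sigma(f)\le\sigma'(f)$ for all convex Lipschitz $f$. For probability measures this is the usual order. It is preserved by sums, by linear push-forwards and by products with a probability measure. We set
\begin{align*}
\|u\|_{dc}:=\inf\{\Lip(g_1)+\Lip(g_2):\ u=g_1-g_2,\ g_1,g_2\text{ convex}\}.
\end{align*}
By the definition of $\W_1$ and by \eqref{eq:WZ},
\begin{align}\label{eq:dual}
|(\mu-\eta)(u)|\le\Lip(u)\,\W_1(\mu,\eta),\qquad|(\mu-\eta)(u)|\le\|u\|_{dc}\,\K(\mu,\eta).
\end{align}

A \emph{portfolio} is a list $f_1,\dots,f_n$ of convex Lipschitz functions. With $f_0=f_{n+1}=0$, its \emph{gain} and its two \emph{turnovers} are
\begin{align*}
G:=\sum_{t=1}^n(\mu_{t-1}-\mu_t)(f_t),\quad
U_\W:=\sum_{t=0}^n\Lip(f_{t+1}-f_t),\quad
U_\K:=\sum_{t=0}^n\|f_{t+1}-f_t\|_{dc}.
\end{align*}

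\begin{lemma}\label{lem:port}
Every portfolio satisfies $G\le U_\W\dist_\W(\bmu)$ and $G\le U_\K\dist_\K(\bmu)$.
\end{lemma}

\begin{proof}
We have $G=\sum_{t=0}^n\mu_t(f_{t+1}-f_t)$. For a peacock $(\eta_t)$ the gain is nonpositive. Hence $G\le\sum_t(\mu_t-\eta_t)(f_{t+1}-f_t)$, and \eqref{eq:dual} applies.
\end{proof}

All our lower bounds come from this lemma. It is enough to find an example with at most $n$ steps, in dimension at most $d$, with defect $\lesssim\epsilon$ and with $\max_t\|\mu_t\|_p\lesssim1$. Indeed, we can repeat the last measure, using $f_t=0$ in the new steps, and we can add coordinates that the portfolio ignores. We can also dilate the measures by $1/A$ and replace $f_t$ by $f_t(A\,\cdot)/A$. This divides the defect, the norms and the gain by $A$, and preserves the turnovers.

The pair $(\delta_\epsilon,\delta_0)$ on $\R$ with $f_1(x)=x$ has defect $\epsilon$, gain $\epsilon$ and turnovers $2$. Hence
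\begin{align}\label{eq:trivial}
\omega_\W\ge\omega_\K\ge\epsilon/2,
\end{align}
and we may assume $n\ge2$ in the remaining lower bounds.

\subsection{The upper bounds}

\begin{lemma}\label{lem:iter}
If $\bmu$ has defect at most $\epsilon$, there is a peacock $(\eta_t)$ with $\W_1(\mu_t,\eta_t)\le(n-t)\epsilon$ for all $t$.
\end{lemma}

\begin{proof}
Put $\eta_n=\mu_n$. Given $\eta_{t+1}$, \eqref{eq:WZ} provides $\eta_t\preceq_c\eta_{t+1}$ with
$\W_1(\mu_t,\eta_t)=D(\mu_t,\eta_{t+1})\le\epsilon+\W_1(\mu_{t+1},\eta_{t+1})$.
\end{proof}

The next lemma is a weighted form of the well-known inequality $\W_2(\eta,\nu)^2\le(\nu-\eta)(|x|^2)$ for $\eta\preceq_c\nu$, see \cite[Corollary 2.4]{WZ}.

\begin{lemma}\label{lem:Phi}
Let $p>1$. There is $\Phi\in\mathcal C^1(\R^d)$ with $0\le\Phi(x)\le|x|$ such that
\begin{align*}
\W_1(\eta,\nu)^2\le18q\,(\nu-\eta)(\Phi)\qquad\text{whenever }\eta\preceq_c\nu\text{ and }\|\nu\|_p\le1.
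\end{align*}
\end{lemma}

\begin{proof}
Put $r=\min\{p,2\}$, so that $r-1\ge1/q$. Let $\Phi(x)=\varphi(|x|)$, where $\varphi(0)=0$ and $\varphi'(s)=1-(1+s)^{1-r}$. Since $\varphi'$ is concave and vanishes at $0$, we have $\varphi'(s)/s\ge\varphi''(s)$. All eigenvalues of $\nabla^2\Phi(x)$ are therefore at least $\varphi''(|x|)=(r-1)(1+|x|)^{-r}$, and
\begin{align*}
\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle\ge\frac{|y-x|^2}{2q\,(1+|x|+|y|)^r}.
\end{align*}
Let $(X,Y)$ be a martingale with marginals $\eta,\nu$. The gradient term has mean zero, so the Cauchy--Schwarz inequality gives
\begin{align*}
(\mathbb E|Y-X|)^2\le2q\,(\nu-\eta)(\Phi)\ \mathbb E(1+|X|+|Y|)^r.
\end{align*}
The last expectation is at most $3^r\le9$, because $\|\eta\|_r\le\|\nu\|_r\le1$.
\end{proof}

\begin{proposition}\label{prop:up}
Let $\bmu$ have defect at most $\epsilon\in(0,1]$ and $\max_t\|\mu_t\|_p\le1$.
\begin{enumerate}[(i)]
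\item In every dimension, $\dist_\W(\bmu)\le\min\{n\epsilon,\,8(q\epsilon)^{1/3},\,1\}$.
\item If $d=1$, then $\dist_\K(\bmu)\le3\epsilon$ and $\dist_\W(\bmu)\le7(q\epsilon)^{1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Lemma \ref{lem:iter} gives the bound $n\epsilon$, and the constant peacock $\delta_0$ gives the bound $1$. So assume $h:=(q\epsilon)^{1/3}\le1$ and put $\tau=\epsilon/h$. Then $\epsilon\le\min\{\tau,h\}$ and $q\tau=h^2$.

Let $t_0=0$, and let $t_{j+1}$ be the first $t>t_j$ with $\mu_t(\Phi)>\mu_{t_j}(\Phi)+\tau$. Since $0\le\mu_t(\Phi)\le1$, this stops at some $t_k$ with $k\le1/\tau$. By Lemma \ref{lem:iter} there is a peacock $(\eta_{t_j})_{j\le k}$ with $\W_1(\mu_{t_j},\eta_{t_j})\le k\epsilon\le h$.

For any other $t$, let $s$ be the last of the $t_j$ before $t$, and set $\eta_t=\eta_s$. Then $(\eta_t)$ is a peacock. By \eqref{eq:WZ} there is $\zeta\preceq_c\mu_t$ with $\W_1(\mu_s,\zeta)\le\epsilon$. It satisfies $(\mu_t-\zeta)(\Phi)\le\tau+\epsilon\le2\tau$, so Lemma \ref{lem:Phi} gives $\W_1(\zeta,\mu_t)\le6h$. Altogether $\W_1(\mu_t,\eta_t)\le6h+\epsilon+h\le8h$.

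(ii) For a law $\mu$ with mean $m(\mu)$ and quantile function $F_\mu^{-1}$, put
\begin{align*}
Q_\mu(v):=\int_v^1\big(F_\mu^{-1}(y)-m(\mu)\big)\,dy=C\big(\mu,\,v\delta_{v-1}+(1-v)\delta_v\big),\qquad v\in[0,1].
\end{align*}
Here we used $C(\mu,\rho)=\int_0^1F_\mu^{-1}F_\rho^{-1}\,dy$. For each fixed mean, $\mu\mapsto Q_\mu$ is a bijection onto the continuous concave functions vanishing at $0$ and $1$. It turns $\preceq_c$ into the pointwise order, see e.g.\ \cite[Corollary 2.1]{WZ}.

The assumption gives $Q_{\mu_s}\le Q_{\mu_t}+\epsilon$ for $s<t$. Taking $\rho=\delta_{\pm1}$, it also gives $|m(\mu_s)-m(\mu_t)|\le\epsilon$. Let $\zeta_t$ be the law with mean $m(\mu_t)$ and $Q_{\zeta_t}=\min_{s\ge t}Q_{\mu_s}$. Then $0\le Q_{\mu_t}-Q_{\zeta_t}\le\epsilon$, and in particular $\zeta_t\preceq_c\mu_t$. For $\rho\in\mathcal P^1(\R)$, integration by parts yields
\begin{align*}
C(\mu_t,\rho)-C(\zeta_t,\rho)=\int_{(0,1)}(Q_{\mu_t}-Q_{\zeta_t})\,dF_\rho^{-1}\in[0,2\epsilon].
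\end{align*}
Thus $\K(\mu_t,\zeta_t)\le2\epsilon$. If $p>1$, then \eqref{eq:WZ} and Lemma \ref{lem:Phi} give $\W_1(\mu_t,\zeta_t)\le6(q\epsilon)^{1/2}$. Translating each $\zeta_t$ to mean $m(\mu_0)$ produces a peacock, at a further cost of at most $\epsilon$.
\end{proof}

\subsection{The lower bound on the line}

Fix $h\in(0,1/2]$ and an integer $L\ge1$. Put
\begin{align*}
\gamma=\frac h{2L},\qquad x_i=\Big(\frac{1+h}{1-h}\Big)^i,\qquad R=x_L\le e^{4hL}.
\end{align*}
The midpoint $c_i$ of $[x_{i-1},x_i]$ satisfies $x_{i-1}=(1-h)c_i$ and $x_i=(1+h)c_i$. With $\beta=1-\sum_{i=1}^L(Lc_i)^{-1}\ge0$, define
\begin{align*}
M&=\beta\delta_0+\sum_{i=1}^L\frac{\delta_{c_i}}{Lc_i},&
T&=\beta\delta_0+\sum_{i=1}^L\frac{\delta_{x_{i-1}}+\delta_{x_i}}{2Lc_i},\\
S&=\frac{\delta_{2R}-\delta_R}{R}-(\delta_1-\delta_0),&
\alpha&=\frac{R-1}{2R}\,\delta_0+\frac12\,\delta_1+\frac1{2R}\,\delta_R.
\end{align*}
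Each of $M$, $T$ and $\alpha+\theta S$, $0\le\theta\le1/2$, is a probability measure on $[0,2R]$ with mean $1$. Any such measure $\lambda$ satisfies
\begin{align}\label{eq:mom}
\|\lambda\|_p\le(2R)^{1/q}\le2e^2\qquad\text{if }hL\le q/2.
\end{align}
We also need two functions in $\mathcal C^1(\R)$:
\begin{align*}
\phi(x)=\frac1L\sum_{i=1}^L(x-c_i)^+,\qquad
\tilde\phi(x)=\frac1{2L}\sum_{i=1}^L\big[(x-x_{i-1})^++(x-x_i)^+\big].
\end{align*}

\begin{lemma}\label{lem:block}
The following hold.
\begin{enumerate}[(i)]
\item $0\preceq_cT-M\preceq_c\gamma S$ and $D(T,M)\le2\gamma$.
\item $(T-M)(\phi)=\gamma$ and $(T-M)(\tilde\phi)=0$.
\item $0\le\phi\le\tilde\phi\le x^+$, $\ \tilde\phi-\phi\le\gamma x^+$ and $\Lip(\tilde\phi-\phi)=\gamma/h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be convex, and let $s_i^-$ and $s_i^+$ be the slopes of its chords over $[x_{i-1},c_i]$ and $[c_i,x_i]$. Then $(T-M)(g)=\gamma\sum_i(s_i^+-s_i^-)$, and
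\begin{align*}
g(1)-g(0)\le s_1^-\le s_1^+\le\dots\le s_L^-\le s_L^+\le\frac{g(2R)-g(R)}R.
\end{align*}
So the sum lies between $0$ and $S(g)$, and $S(g)\le2\Lip(g)$. This proves (i). Each difference $s_i^+-s_i^-$ equals $1/L$ for $\phi$ and $0$ for $\tilde\phi$, which proves (ii).

The function $\tilde\phi-\phi$ vanishes outside $[1,R]$. On $[x_{i-1},x_i]$ it is a tent with slopes $\pm1/(2L)=\pm\gamma/h$ and peak value $\gamma c_i$ at $c_i$. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:W} for $d=1$]
The upper bound is Proposition \ref{prop:up}. For the lower bound take
\begin{align*}
h=\tfrac12\min\{1,(q\epsilon)^{1/2}\},\qquad L=\lceil h/\epsilon\rceil,\qquad k=\min\{L,\lfloor n/2\rfloor\}.
\end{align*}
Since $h/\epsilon\ge1/2$, we have $L\le2h/\epsilon$. Hence $\epsilon/4\le\gamma\le\epsilon/2$ and $hL\le q/2$, so \eqref{eq:mom} applies. For $0\le t\le2k$ let
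\begin{align}\label{eq:alt}
\lambda_t=M\quad(t\text{ even}),\qquad\lambda_t=T\quad(t\text{ odd}).
\end{align}
This sequence has defect at most $2\gamma\le\epsilon$. Use $f_t=\tilde\phi$ for odd $t$ and $f_t=\phi$ for even $t$. By Lemma \ref{lem:block}, $U_\W\le2+2k\gamma/h\le3$ and $G=k\gamma\gtrsim\min\{h,n\epsilon\}$. Lemma \ref{lem:port} gives the claim.
\end{proof}

\subsection{The lower bound in the plane}

\begin{proof}[Proof of Theorem \ref{thm:W} for $d\ge2$]
Again only the lower bound remains. We use the same measures with
\begin{align*}
h=\tfrac12\min\{1,(q\epsilon)^{1/3}\},\qquad L=\lceil h^2/\epsilon\rceil,\qquad k=\big\lfloor\tfrac12\min\{n,1/\gamma\}\big\rfloor\ge1.
\end{align*}
Since $h^2/\epsilon\ge1/4$, we have $L\le4h^2/\epsilon$. Hence $\epsilon/8\le h\gamma\le\epsilon/2$ and $hL\le q/2$. Let $\iota(x)=(x,0)$ and $\iota'(x)=(x,2hx)$. With $\lambda_t$ as in \eqref{eq:alt}, define
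\begin{align*}
\mu_t=\tfrac12\,\iota_*\lambda_t+\tfrac12\,\iota'_*\big(\alpha+\lfloor t/2\rfloor\gamma S\big),\qquad0\le t\le2k.
\end{align*}
These are probability measures because $k\gamma\le1/2$. By \eqref{eq:mom} they satisfy $\|\mu_t\|_p\lesssim1$.

\emph{The defect.} Let $s<t$. Unless $s$ is odd and $t$ is even, Lemma \ref{lem:block}(i) gives $\mu_s\preceq_c\mu_t$. In the remaining case $\lfloor t/2\rfloor-\lfloor s/2\rfloor\ge1$, and the same lemma gives
\begin{align*}
\mu_s-\mu_t\preceq_c\tfrac\gamma2\,(\iota_*S-\iota'_*S).
\end{align*}
As $|\iota(x)-\iota'(x)|=2h|x|$ and $\int|x|\,d|S|=4$, we get $D(\mu_s,\mu_t)\le4h\gamma\le2\epsilon$.

\emph{The gain.} Define
\begin{align*}
f(x,z)=\int_0^1\big(h\phi(x)+h\theta x-z\big)^+\,d\theta,
\end{align*}
and define $\tilde f$ in the same way from $\tilde\phi$. Both are averages of convex $\sqrt2$-Lipschitz functions. For $x\ge0$, Lemma \ref{lem:block}(iii) shows that
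\begin{align*}
f(\iota(x))=h\phi(x)+hx/2,\qquad f(\iota'(x))=0,
\end{align*}
and likewise for $\tilde f$. Use $f_t=\tilde f$ for odd $t$ and $f_t=f$ for even $t$. Since $M$ and $T$ have the same mean, Lemma \ref{lem:block}(ii) gives $G=kh\gamma/2$.

\emph{The turnover.} We have $f=\tilde f$ on $\{x\le1\}$. For almost every $(x,z)$ with $x>0$,
\begin{align*}
\nabla f(x,z)=\int_0^1\mathbf 1_{\{h\phi(x)+h\theta x>z\}}\,\big(h\phi'(x)+h\theta,\,-1\big)\,d\theta,
\end{align*}
and likewise for $\tilde f$. The two indicators differ on a set of $\theta$ of measure at most $(\tilde\phi(x)-\phi(x))/x\le\gamma$. The two vectors have length at most $\sqrt2$ and differ by at most $h\Lip(\tilde\phi-\phi)=\gamma$. Thus $\Lip(\tilde f-f)\le3\gamma$, and $U_\W\le2\sqrt2+6k\gamma\le6$.

Lemma \ref{lem:port} now gives $\dist_\W(\bmu)\ge kh\gamma/12\gtrsim\min\{n\epsilon,h\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:K}}\label{sec:K}

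Part (i) follows from \eqref{eq:trivial} and Proposition \ref{prop:up}(ii). The last assertion of the theorem follows from part (ii), Theorem \ref{thm:W} and $\omega_\K\le\omega_\W$. For part (ii) we need portfolios that change slowly in $\|\cdot\|_{dc}$, and we use a different construction.

\subsection{The planar case}

For $z\in\R$ let $A_z=\frac12(\delta_{(-1,z)}+\delta_{(1,z)})$ and $B_z=\delta_{(0,z)}$. Then $B_z\preceq_cA_z$, and for convex $g$ both $A_z(g)$ and $B_z(g)$ are convex in $z$. Given $a\in(0,1/2]$, define
\begin{align*}
\xi_0=\tfrac13(B_a+2B_{-1}),\qquad\xi_1=\tfrac13(B_a+2A_{-1}),\qquad\xi_2=\tfrac13(A_a+B_0+A_{-2}).
\end{align*}
Define also two nonnegative functions in $\mathcal C^1(\R^2)$,
\begin{align*}
\psi(x,z)=\max\{z,\ a|x|,\ -a(2z+3)\},\qquad\tilde\psi(x,z)=\max\{\psi(x,z),\ -az\}.
\end{align*}

\begin{lemma}\label{lem:gadget}
The following hold.
\begin{enumerate}[(i)]
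\item $\xi_0\preceq_c\xi_1$, $\ \xi_0\preceq_c\xi_2$ and $D(\xi_1,\xi_2)\le2a/3$.
\item For $R\ge1$ put $\Sigma=\frac16(B_R+A_{-R})-\frac13B_0$. Then $0\preceq_c\Sigma$, the sum $\xi_2+\Sigma$ is a probability measure, and $\xi_1-\xi_2\preceq_c\frac{2a}R\Sigma$.
\item $(\xi_0-\xi_1)(\tilde\psi)=0$ and $(\xi_1-\xi_2)(\psi)=a/3$. Moreover $\tilde\psi\le2a$ on the supports of $\xi_0$ and $\xi_2$.
\item $\tilde\psi-\psi=au$, where $0\le u\le3/2$ and $u=u_1-u_2$ for convex $2$-Lipschitz functions $u_1,u_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The two order relations follow from $B_z\preceq_cA_z$ and $2B_{-1}\preceq_cB_0+B_{-2}$. Since $2A_{-1}\preceq_cA_0+A_{-2}$,
\begin{align}\label{eq:gad}
3(\xi_1-\xi_2)\preceq_c(B_a-B_0)+(A_0-A_a).
\end{align}
On a $1$-Lipschitz function the right-hand side is at most $2a$.

(ii) We have $2B_0\preceq_cB_R+B_{-R}\preceq_cB_R+A_{-R}$, and $\xi_2$ contains the atom $\frac13B_0$. Convexity in $z$ gives
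\begin{align*}
B_a-B_0\preceq_c\tfrac aR(B_R-B_0),\qquad A_0-A_a\preceq_c\tfrac aR(A_{-R}-A_0)\preceq_c\tfrac aR(A_{-R}-B_0).
\end{align*}
Insert these bounds in \eqref{eq:gad}.

(iii) The function $\psi$ equals $a$ at $(0,a)$, $(\pm1,a)$, $(\pm1,-1)$ and $(\pm1,-2)$. It vanishes at $(0,0)$ and $(0,-1)$. The function $\tilde\psi$ has the same values at these points, except that $\tilde\psi(0,-1)=a$ and $\tilde\psi(\pm1,-2)=2a$.

(iv) Take $u_2=\max\{|x|,-2z-3\}$ and $u_1=\max\{u_2,-z\}$. For $z\ge0$ both $\tilde\psi-\psi$ and $u$ vanish. For $z<0$ we have $\psi=au_2$ and $\tilde\psi=au_1$. Finally $-z-\max\{0,-2z-3\}\le3/2$ for all $z$.
\end{proof}

We now move the mass from $\xi_0$ through $\xi_1$ to $\xi_2$ in $m$ equal portions. That is, we redefine $\lambda_0,\dots,\lambda_{2m}$ as the probability measures
\begin{align}\label{eq:slow}
\lambda_{2i}=\xi_0+\tfrac im(\xi_2-\xi_0),\qquad\lambda_{2i+1}=\lambda_{2i}+\tfrac1m(\xi_1-\xi_0).
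\end{align}

\begin{proof}[Proof of Theorem \ref{thm:K}(ii) for $d=2$]
Take $m=\lfloor\min\{n/2,\epsilon^{-1/2}\}\rfloor$ and $a=m\epsilon/2$, so that $ma\le1/2$. Let $s<t$. If $s$ is even, then $\lambda_s\preceq_c\lambda_t$. If $s$ is odd, then $\lambda_{s+1}\preceq_c\lambda_t$ and $\lambda_s-\lambda_{s+1}=(\xi_1-\xi_2)/m$. So the defect is at most $2a/(3m)\le\epsilon$.

Use $f_t=\tilde\psi$ for odd $t$ and $f_t=\psi$ for even $t$. Then $G=a/3$ and $U_\K\le2+8ma\le6$. Lemma \ref{lem:port} gives the lower bound $m\epsilon/36\gtrsim\min\{n\epsilon,\epsilon^{1/2}\}$.
\end{proof}

\subsection{The general case}

We run \eqref{eq:slow} successively in $N$ orthogonal planes. A portfolio must then share its Lipschitz constant among all the planes, whereas a single test function can spend it on one plane. To remove this advantage we add a spreading measure on a parallel hyperplane, which plays the role of the second ray in Section \ref{sec:W}.

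\begin{proposition}\label{prop:high}
Let $N,m\ge1$ be integers with $m^2N^{3/2}\epsilon\le1$, and put $k=Nm$. There is a sequence with $2k$ steps in the unit ball of $\R^{2N+1}$ that has defect at most $\epsilon$ and admits a portfolio with $G\gtrsim k\epsilon$ and $U_\K\lesssim1$.
\end{proposition}

\begin{proof}
We apply Lemma \ref{lem:gadget} with $R=\sqrt N$ and $a=k\epsilon/2$, and put $\tau=2a/(mR)=R\epsilon$. The assumption gives
\begin{align}\label{eq:par}
maR\le1/2,\qquad k\tau=2aR\le1.
\end{align}

\emph{The measures.} For a signed measure $\sigma$ on $\R^2$ and $1\le j\le N$ write
\begin{align*}
[\sigma]_j:=\xi_2^{\otimes(j-1)}\otimes\sigma\otimes\xi_0^{\otimes(N-j)}.
\end{align*}
This operation is linear and preserves $\preceq_c$. Also $[\xi_2]_j=[\xi_0]_{j+1}\preceq_c[\xi_2]_{j+1}$ for $j<N$. We may therefore define $\Lambda_0,\dots,\Lambda_{2k}$ by
\begin{align*}
\Lambda_{2m(j-1)+r}=[\lambda_r]_j,\qquad1\le j\le N,\quad0\le r\le2m.
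\end{align*}
For $1\le\ell\le k$, the steps $2\ell-1$ and $2\ell$ take place in the plane $j(\ell):=\lceil\ell/m\rceil$. Put $j(0)=1$ and
\begin{align*}
\alpha_\ell=(1-\ell\tau)[\xi_2]_{j(\ell)}+\tau\sum_{i=1}^\ell[\xi_2+\Sigma]_{j(i)},\qquad0\le\ell\le k.
\end{align*}
These are probability measures by \eqref{eq:par}, and
\begin{align}\label{eq:alpha}
\begin{split}
\alpha_\ell-\alpha_{\ell-1}&=\big(1-(\ell-1)\tau\big)\big([\xi_2]_{j(\ell)}-[\xi_2]_{j(\ell-1)}\big)+\tau[\Sigma]_{j(\ell)}\\
&\succeq_c\tau[\Sigma]_{j(\ell)}\succeq_c0.
\end{split}
\end{align}
On $(\R^2)^N\times\R$, with coordinates $(y,w)=(y_1,\dots,y_N,w)$, define
\begin{align*}
\mu_t=\tfrac12\,\Lambda_t\otimes\delta_0+\tfrac12\,\alpha_{\lfloor t/2\rfloor}\otimes\delta_3,\qquad0\le t\le2k.
\end{align*}
At every point of the support of $\alpha_\ell$, all coordinates $y_i$ lie in the support of $\xi_0$ or $\xi_2$, with at most one exception. The exceptional coordinate is $(0,R)$ or $(\pm1,-R)$. As $\xi_0,\xi_1,\xi_2$ live in the disc of radius $\sqrt5$, every $\mu_t$ is supported in the ball of radius $4R$.

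\emph{The defect.} Let $s<t$. If $s$ is even, then $\mu_s\preceq_c\mu_t$. If $s=2\ell-1$, then $\mu_{s+1}\preceq_c\mu_t$ and $\Lambda_s-\Lambda_{s+1}=\frac1m[\xi_1-\xi_2]_{j(\ell)}$. Lemma \ref{lem:gadget}(ii) and \eqref{eq:alpha} give
\begin{align*}
\mu_s-\mu_{s+1}\preceq_c\tfrac\tau2\,[\Sigma]_{j(\ell)}\otimes(\delta_0-\delta_3).
\end{align*}
Since $|\Sigma|$ has mass $2/3$, the right-hand side is at most $\tau$ on any $1$-Lipschitz function. So the defect is at most $\tau$.

\emph{The gain.} Put $b=a/R\le1/2$ and
\begin{align*}
\Psi(y)=\frac1R\sum_{i=1}^N\psi(y_i),\qquad\Psi_j(y)=\Psi(y)+b\,u(y_j).
\end{align*}
Thus $\Psi_j$ arises from $\Psi$ by replacing $\psi(y_j)$ with $\tilde\psi(y_j)$. Both functions are convex and $1$-Lipschitz, and $0\le\Psi\le\Psi_j$. At the exceptional points above we have $\tilde\psi\le R$. By Lemma \ref{lem:gadget}(iii) and \eqref{eq:par}, it follows that $\Psi_j\le2aR+1\le2$ on the support of every $\alpha_\ell$.

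Fix once and for all a smooth convex $\chi:\R\to\R$ with $\chi=0$ on $(-\infty,-1]$ and $\chi'=1$ on $[0,\infty)$. Then
\begin{align*}
g(y,w)=\chi(\Psi(y)-w),\qquad g_j(y,w)=\chi(\Psi_j(y)-w)
\end{align*}
are convex and $\sqrt2$-Lipschitz. They vanish on the support of $\alpha_\ell\otimes\delta_3$. On $\{w=0\}$ they equal $\Psi+\chi(0)$ and $\Psi_j+\chi(0)$. Use the portfolio $f_{2\ell-1}=g_{j(\ell)}$, $f_{2\ell}=g$. By Lemma \ref{lem:gadget}(iii),
\begin{align*}
G=\frac k{2mR}\Big[(\xi_0-\xi_1)(\tilde\psi)+(\xi_1-\xi_2)(\psi)\Big]=\frac{k\tau}{12}.
\end{align*}

\emph{The turnover.} We show that $\|g_j-g\|_{dc}\lesssim b$, using the standard argument for compositions of differences of convex functions, which goes back to \cite{Hartman}. Write
\begin{align*}
g_j-g=b\,\Gamma\big(\Psi(y)-w,\,u(y_j)\big),\qquad\Gamma(s,v):=\int_0^v\chi'(s+br)\,dr.
\end{align*}
On the strip $Z=\R\times[0,2]$ the first and second derivatives of $\Gamma$ are bounded by a universal constant, and the second derivatives vanish unless $-2\le s\le0$. The function $\sqrt{1+s^2+v^2}$ is $1$-Lipschitz and has a positive definite Hessian everywhere. Let $\Gamma_2$ be a sufficiently large universal multiple of it, and let $\Gamma_1=\Gamma+\Gamma_2$. Then $\Gamma_1$ and $\Gamma_2$ are convex on $Z$, with gradients bounded by a universal constant $K$.

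On $Z$, each $\Gamma_i$ is a supremum of affine functions $\beta_0+\beta_1s+\beta_2v$ with $|\beta_1|,|\beta_2|\le K$. Consequently
\begin{align*}
H_i(y,w):=\Gamma_i\big(\Psi(y)-w,\,u(y_j)\big)+K\big(\Psi(y)-w+u_1(y_j)+u_2(y_j)\big)
\end{align*}
is a supremum of the convex functions
\begin{align*}
\beta_0+(K+\beta_1)(\Psi(y)-w)+(K+\beta_2)u_1(y_j)+(K-\beta_2)u_2(y_j).
\end{align*}
So $H_1$ and $H_2$ are convex, $\Lip(H_i)\lesssim1$, and $g_j-g=b(H_1-H_2)$. This proves the claim. By \eqref{eq:par} we conclude that $U_\K\lesssim1+kb=1+maR\le3/2$.

Finally dilate by $1/(4R)$. Since $\tau=R\epsilon$, the defect becomes at most $\epsilon/4$ and the gain becomes $k\epsilon/48$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:K}(ii) for $d\ge3$]
Take
\begin{align*}
N=\Big\lfloor\min\Big\{\frac{d-1}2,\ \frac n2,\ \epsilon^{-2/3}\Big\}\Big\rfloor,\qquad
m=\Big\lfloor\min\Big\{\frac n{2N},\ \epsilon^{-1/2}N^{-3/4}\Big\}\Big\rfloor.
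\end{align*}
Then $N,m\ge1$, $2N+1\le d$, $2Nm\le n$ and $m^2N^{3/2}\epsilon\le1$. Proposition \ref{prop:high} and Lemma \ref{lem:port} give
\begin{align*}
\omega_\K\gtrsim Nm\epsilon\gtrsim\min\{n\epsilon,N^{1/4}\epsilon^{1/2}\}
\gtrsim\min\{n\epsilon,\ d^{1/4}\epsilon^{1/2},\ n^{1/4}\epsilon^{1/2},\ \epsilon^{1/3}\}.
\end{align*}
The third term equals $(n\epsilon)^{1/4}(\epsilon^{1/3})^{3/4}$, so it can be dropped from the minimum.
\end{proof}

\section{Model-independent arbitrage with many maturities}\label{sec:arb}

Consider a market with $d$ assets and maturities $t=0,\dots,n$, in which the mid prices of European options are given by $\bmu$. Without frictions, any arbitrage opportunity already shows up in a calendar spread between two maturities, cf.\ \cite[Theorem 5.2]{WZ}. We now charge a spread on options: a Lipschitz payoff $u$ at maturity $t$ costs $\mu_t(u)+\kappa\Lip(u)$. Trading in the assets between maturities remains free.

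\begin{definition}
A \emph{$\kappa$-arbitrage} consists of Lipschitz functions $u_0,\dots,u_n$ and bounded measurable $\R^d$-valued functions $\Delta_1,\dots,\Delta_n$ such that, for all $x_0,\dots,x_n\in\R^d$,
\begin{align*}
\sum_{t=0}^n\big[u_t(x_t)-\mu_t(u_t)-\kappa\Lip(u_t)\big]+\sum_{t=1}^n\langle\Delta_t(x_0,\dots,x_{t-1}),\,x_t-x_{t-1}\rangle>0.
\end{align*}
\end{definition}

A spread that protects every pair of maturities can be far too small to protect the whole market.

\begin{corollary}\label{cor:arb}
Let $\epsilon,n,d,p$ be as in Theorem \ref{thm:W}, and let $\omega$ be the minimum displayed there. Consider the markets with $\max_t\|\mu_t\|_p\le1$ in which no pair $(\mu_s,\mu_t)$, $s<t$, admits an $\epsilon/2$-arbitrage. There are universal constants $c_1,c_2>0$ such that none of these markets admits a $c_2\omega$-arbitrage, while one of them admits a $c_1\omega$-arbitrage.
\end{corollary}

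With bounded second moments and arbitrarily many maturities, the spread must thus be raised from order $\epsilon$ to order $\epsilon^{1/2}$ for one asset, and to order $\epsilon^{1/3}$ for two or more assets. If the fee is $\kappa\|u\|_{dc}$ instead, the same proof applies with Theorem \ref{thm:K}. A spread of order $\epsilon$ then suffices for one asset, whereas two assets can require order $\epsilon^{1/2}$ or more.

\section{Remaining proofs}\label{sec:rem}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Write $D=D(\mu_0,\mu_1)$. Lemma \ref{lem:port} with $f_1\in\mathcal C^1(\R^d)$ gives $D\le2\dist_\K(\bmu)\le2\dist_\W(\bmu)$. By \eqref{eq:WZ}, Strassen's theorem and gluing, there are random variables $X\sim\mu_0$, $Y\sim\mu_1$ and $Z$ with $\mathbb E|X-Z|=D$ and $\mathbb E[Y\mid X,Z]=Z$. Then $\big(Z+\frac12(X-Z),\,Y+\frac12(X-Z)\big)$ is a martingale. Its marginals are within $\W_1$-distance $D/2$ of $\mu_0$ and $\mu_1$.
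\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tuples}]
Apply Theorem \ref{thm:W} with $d=2$, $p=\infty$, tolerance $\epsilon/j$ and $n$ large. Then apply Lemma \ref{lem:iter} to each subsequence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:first}]
Apply Theorem \ref{thm:W} with $d=p=1$ and $n\ge1/\epsilon$, together with Proposition \ref{prop:up}(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:arb}]
We make two observations. First, suppose that a peacock $(\eta_t)$ satisfies $\max_t\W_1(\mu_t,\eta_t)\le\kappa$. Under a martingale law with marginals $(\eta_t)$, the expression in the definition has nonpositive expectation by \eqref{eq:dual}. So there is no $\kappa$-arbitrage.

Second, suppose that a portfolio satisfies $G>\kappa U_\W$. Put $u_t=f_t-f_{t+1}$, and let $-\Delta_t$ be a measurable subgradient of $f_t$ at $x_{t-1}$. The expression in the definition then equals
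\begin{align*}
G-\kappa U_\W+\sum_{t=1}^n\big[f_t(x_t)-f_t(x_{t-1})+\langle\Delta_t,x_t-x_{t-1}\rangle\big]\ge G-\kappa U_\W>0.
\end{align*}
So there is a $\kappa$-arbitrage.

By these observations, \eqref{eq:WZ} and Proposition \ref{prop:two}, a pair admits no $\epsilon/2$-arbitrage iff $D(\mu_s,\mu_t)\le\epsilon$. The markets in question are therefore those with defect at most $\epsilon$. The first claim now follows from Proposition \ref{prop:up}. The second follows from the portfolios of Section \ref{sec:W}, which satisfy $G/U_\W\gtrsim\omega$.
\end{proof}

\end{document}
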